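\documentclass[a4paper]{siamltex}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\CQT}{\mathcal{CQT}}
\newcommand{\nw}[1]{\lVert #1\rVert_{\mathcal W}}
\newcommand{\nf}[1]{\lVert #1\rVert_{\mathcal F}}
\newcommand{\ii}{\mathbf i}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{A Lower Bound on the Correction in Products of Semi-Infinite Toeplitz Matrices with Applications to Quasi-Toeplitz Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T(a)=(a_{j-i})$ be a semi-infinite Toeplitz matrix with $\sum_k|a_k|<\infty$, and set $\tau_r=\sum_{k\ge r}|a_k|$. Adding to $T(a)$ a correction with absolutely summable entries gives a quasi-Toeplitz (QT) matrix. Bini, Massei and Meini showed that the QT matrices with $\sum_k|ka_k|<\infty$ form a Banach algebra. We ask how far this condition can be relaxed. We prove that, for every Hermitian $T(a)$, the entrywise $\ell^1$ norm of $T(a)^2-T(a^2)$ is at least an absolute constant times $\sum_r\tau_r^2/r$. For every nonincreasing sequence of moduli $|a_1|,|a_2|,\ldots$, the phases $\exp(\pi\ii\sqrt2\,k^2)$ attain this bound up to a constant factor. It follows that a nonincreasing summable sequence is the sequence of moduli of a symbol in some algebra of QT matrices closed under conjugate transposition if and only if $\sum_r\tau_r^2/r<\infty$. One inverse-closed Banach algebra realizes all these sequences. For $|a_k|=1/(k\log^\gamma(k+1))$ the condition is $\gamma>3/2$. For Hermitian matrices with nonincreasing moduli and random phases, the exact condition becomes $\sum_r\tau_r^2/\sqrt r<\infty$.
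\end{abstract}

\section{Introduction}
Random walks in the quarter plane lead to semi-infinite matrices which are Toeplitz except near the top left corner. In order to compute with them, Bini, Massei and Meini \cite{BMM} introduced the class $\QT$ of matrices $T(a)+E$. Here the symbol $a(z)=\sum_{k\in\mathbb Z}a_kz^k$ lies in the Wiener class $\W$, and the correction $E$ has a finite entrywise norm $\nf E=\sum_{i,j}|e_{i,j}|$. They proved that the subclass $\CQT$, defined by $\sum_k|ka_k|<\infty$, is a Banach algebra. They also showed that $\QT$ is not closed under multiplication, by an example with coefficients $k^{-3/2}$.

That example has positive coefficients, so no cancellation occurs in the product. It does not exclude algebras between $\CQT$ and $\QT$ whose symbols decay much more slowly but oscillate. To locate the real limit of the theory, one needs a lower bound on the correction which holds for \emph{every} choice of the phases of the coefficients.

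In this work we prove such a bound. For a summable sequence $x=(x_k)_{k\ge1}$ and $\theta\ge0$, define
\[
\tau_r(x)=\sum_{k\ge r}|x_k|,\qquad \Lambda_\theta(x)=\sum_{r\ge1}r^{-\theta}\tau_r(x)^2 .
\]
For every Hermitian $T(a)$ with $a\in\W$, writing $a^+=(a_k)_{k\ge1}$, we show that
\begin{equation}\label{eq:intro}
\frac1{4500}\,\Lambda_1(a^+)\le\nf{T(a)^2-T(a^2)}\le\Lambda_0(a^+).
\end{equation}
The upper bound is elementary. The lower bound is our main result, and it requires no regularity of the coefficients. It shows that $\Lambda_1(a^+)$ is finite for every symbol of every subalgebra of $\QT$ which, like $\CQT$, is closed under conjugate transposition.

For nonincreasing moduli this is the only obstruction. One fixed sequence of quadratic phases gives a correction of norm at most $160\,\Lambda_1(a^+)$. All the resulting matrices with $\Lambda_1(a^+)<\infty$ lie in a single Banach algebra which contains $\CQT$ and is closed under conjugate transposition and inversion. With nonincreasing moduli and random phases, the expected norm of the correction is of the order of $\Lambda_{1/2}(a^+)$. Table~\ref{tab} shows the resulting thresholds on a concrete scale.

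\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Property & Condition & Range of $(s,\gamma)$\\
\midrule
$T(a)\in\CQT$ & $\sum_k k|a_k|<\infty$ & $s>2$, or $s=2$, $\gamma>1$\\
$T(a)^2\in\QT$ for all phases & $\Lambda_0<\infty$ & $s>3/2$, or $s=3/2$, $\gamma>1/2$\\
$T(a)^2\in\QT$ for almost all phases & $\Lambda_{1/2}<\infty$ & $s>5/4$, or $s=5/4$, $\gamma>1/2$\\
$T(a)^2\in\QT$ for some phases & $\Lambda_1<\infty$ & $s>1$, or $s=1$, $\gamma>3/2$\\
$T(a)\in\QT$ & $\sum_k|a_k|<\infty$ & $s>1$, or $s=1$, $\gamma>1$\\
\bottomrule
\end{tabular}
\caption{Hermitian Toeplitz matrices with $|a_k|=k^{-s}\log^{-\gamma}(k+1)$ for $k\ge1$, where $s,\gamma\ge0$}
\label{tab}
\end{table}

Upper bounds on the $\F$-norm of the correction of powers and functions of $T(a)$ are given in \cite{BMMf}, under the assumption $\sum_k|ka_k|<\infty$. This assumption is called artificial in \cite{BMMR}. There, as in \cite{BMR}, it is avoided by measuring the correction in an operator norm. Those larger classes are also named QT, but here we keep the original meaning of the term. The only earlier necessary condition that we know comes from the trace of the correction. It is the condition $\sum_k k|a_k|^2<\infty$ which defines Krein's algebra \cite[Chapter 10]{BS}, and it holds automatically for nonincreasing summable moduli. Thus it does not separate the last two rows of Table~\ref{tab}.

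The closest relative of \eqref{eq:intro} is Bochkarev's theorem \cite{Boch} on the logarithmic growth of the mean $L^1$ norm of the partial sums of a uniformly bounded orthonormal system; see also \cite{KS}. Our correction is likewise made of partial sums, but the shifts of an arbitrary sequence need be neither orthogonal nor of uniform size. In place of orthogonality we use the trace argument of Welch \cite{Welch}. Schmidt \cite{Schmidt} applied that argument to the windows of one fixed length of a binary sequence, in order to bound its largest correlation. We use all the dyadic lengths at once. They are combined by a weighted discrete form of the Gagliardo--Nirenberg inequality $|f|_{H^{1/2}}^2\le C\|f\|_{1}\|f'\|_\infty$ (see \cite{BrM} for inequalities of this kind). The choice of weights which handles arbitrary moduli is the main new step. Quadratic phases go back to Hardy and Littlewood \cite{HL}, and our treatment of random phases follows the classical methods of \cite{Kahane}.

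Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:sharp} deals with quadratic phases, random phases and real coefficients. In Section~\ref{sec:alg} we apply these estimates to algebras of QT matrices and to matrix inversion. Section~\ref{sec:conc} contains some final comments.

\section{Notation and preliminaries}\label{sec:prel}
Matrix indices range over the positive integers, $\mathbb T$ is the unit circle, and $\ii^2=-1$. For $a\in\W$ we set $\nw a=\sum_k|a_k|$, $a^+=(a_k)_{k\ge1}$ and $a^-=(a_{-k})_{k\ge1}$. The symbol $a^*$ has coefficients $\overline{a_{-k}}$, so that $T(a)^*=T(a^*)$ and $(ab)^*=a^*b^*$. We write $\F$ for the Banach space of matrices with $\nf E<\infty$. The norm of $\QT$ is $\nw a+\nf E$. From \cite{BMM} we take the inequalities
\begin{equation}\label{eq:ideal}
\nf{T(a)E},\ \nf{ET(a)}\le\nw a\nf E,\qquad \nf{EF}\le\nf E\nf F .
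\end{equation}

For $x,y\in\ell^1$, let $H(x)=(x_{i+j-1})_{i,j}$ be the Hankel matrix of $x$, and define
\[
K(x,y)=H(x)^*H(y),\qquad K(x,y)_{i,j}=\sum_{t\ge0}\overline{x_{i+t}}\,y_{j+t},\qquad K(x)=K(x,x).
\]
Splitting the sum which defines a coefficient of $ab$ gives the classical identities \cite[Chapter 2]{BS}
\begin{align}
T(a)T(b)&=T(ab)-K((a^*)^+,b^+),\label{eq:prod}\\
H((ab)^+)&=H(a^+)T(b)+T(a)^TH(b^+).\label{eq:hank}
\end{align}
In particular, $T(a^2)-T(a)^2=K(a^+)$ when $T(a)$ is Hermitian.

\begin{lemma}\label{lem:basic}
Let $A=T(a)+E$ and $B=T(b)+F$ be QT matrices. Then $AB\in\QT$ if and only if $K((a^*)^+,b^+)\in\F$. Moreover, for $x,y\in\ell^1$,
\begin{equation}\label{eq:easy}
\tfrac12\|x\|_1\|y\|_1\le\nf{K(x,y)}\le\sum_{r\ge1}\tau_r(x)\tau_r(y)\le\|x\|_1\sum_{k\ge1}k|y_k|,
\end{equation}
and the middle inequality is an equality if $x$ and $y$ are nonnegative.
\end{lemma}
\begin{proof}
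By \eqref{eq:ideal} and \eqref{eq:prod}, the matrix $AB-T(ab)+K((a^*)^+,b^+)$ belongs to $\F$. The entries of $K(x,y)$, and those of any matrix in $\F$, tend to zero along each diagonal. Hence the only possible symbol of $AB$ is $ab$, and the first claim follows.

The left inequality in \eqref{eq:easy} follows by summing the moduli in the identity $K(x,y)_{i,j}-K(x,y)_{i+1,j+1}=\overline{x_i}y_j$. The remaining claims follow from $\sum_{i,j}|x_{i+t}y_{j+t}|=\tau_{t+1}(x)\tau_{t+1}(y)$ and $\sum_r\tau_r(y)=\sum_kk|y_k|$.
\end{proof}

This proves the upper bound in \eqref{eq:intro}.

\section{The lower bound}\label{sec:lower}
Throughout this section $x\in\ell^1$ is fixed and $K=K(x)$. For $i\ge1$ and $n\ge0$, consider the window $w_{i,n}=(x_i,\ldots,x_{i+2^n-1})^T\in\mathbb C^{2^n}$ and set
\[
s_{i,n}=\|w_{i,n}\|_2,\qquad \alpha_n=2^{-n/2}\sum_{i\ge1}s_{i,n}.
\]
We have $2^{-n/2}\|w_{i,n}\|_1\le s_{i,n}\le\|w_{i,n}\|_1$, and the entry $x_k$ occurs in $\min(k,2^n)$ windows of length $2^n$. Therefore
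\begin{equation}\label{eq:alpha}
\tau_{2^n}(x)\le\alpha_n\le2^{n/2}\|x\|_1 .
\end{equation}
The windows are related to $K$ by
\begin{equation}\label{eq:diff}
w_{i,n}^*w_{j,n}=K_{i,j}-K_{i+2^n,j+2^n}.
\end{equation}

Many vectors in a space of dimension $2^n$ cannot all be nearly orthogonal, so each $n$ yields a lower bound on $\nf K$. The difficulty is to \emph{add} these bounds over $n$. For this purpose we replace $s_{i,n}$ with majorants which grow geometrically with $n$ when one end of the window is kept fixed, and which are not much larger than $s_{i,n}$ on average. Define
\[
p_{i,n}=\max_{0\le m\le n}2^{(n-m)/4}s_{i,m},\qquad
q_{i,n}=\max_{0\le m\le n}2^{(n-m)/4}s_{i+2^n-2^m,m},
\]
and let $\mu_{i,n}=\max(p_{i,n},q_{i,n})$. Both $p_{i,n}$ and $q_{i,n}$ are at least $s_{i,n}$, and they vanish only if $w_{i,n}=0$. Terms with a zero denominator are omitted from all the sums below. Finally, set
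\[
\beta_n=2^{-n/2}\sum_{i\ge1}\mu_{i,n},\qquad
S_n=\sum_{i,j\ge1}\frac{|w_{i,n}^*w_{j,n}|^2}{\mu_{i,n}\mu_{j,n}} .
\]

\begin{lemma}\label{lem:beta}
For every $L\ge0$ we have $\sum_{n=0}^L\beta_n^2\le160\sum_{n=0}^L\alpha_n^2$.
\end{lemma}
\begin{proof}
Bound each maximum by the corresponding sum, and then sum over $i$. This gives
\[
\beta_n\le2\cdot2^{-n/2}\sum_{m=0}^n2^{(n-m)/4}\,2^{m/2}\alpha_m=2\sum_{m=0}^n2^{-(n-m)/4}\alpha_m .
\]
The claim follows from Young's convolution inequality, since $4(1-2^{-1/4})^{-2}<160$.
\end{proof}

The next lemma is the estimate at a single scale.

\begin{lemma}\label{lem:welch}
For every $n\ge0$ we have $\alpha_n^2\le\beta_nS_n^{1/2}$.
\end{lemma}
\begin{proof}
Consider the $2^n\times2^n$ positive semidefinite matrix $V=\sum_iw_{i,n}w_{i,n}^*/\mu_{i,n}$. The series converges because $s_{i,n}^2/\mu_{i,n}\le s_{i,n}$. We have $\operatorname{tr}(V^2)=S_n$, so the Cauchy--Schwarz inequality for the eigenvalues gives $\operatorname{tr}V\le2^{n/2}S_n^{1/2}$. A second application of the same inequality yields
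\[
2^n\alpha_n^2=\Big(\sum_is_{i,n}\Big)^2\le\sum_i\mu_{i,n}\sum_i\frac{s_{i,n}^2}{\mu_{i,n}}=2^{n/2}\beta_n\operatorname{tr}V\le2^n\beta_nS_n^{1/2}.
\]
\end{proof}

We now show that the scales can be added.

\begin{lemma}\label{lem:scales}
We have $\sum_{n\ge0}S_n\le28\nf K$.
\end{lemma}
\begin{proof}
For $t\ge0$, let $\psi(t,b)=\min(t,b)^2/b$ if $b>0$, and $\psi(t,0)=0$. Let $b_0,b_1,\ldots$ be a finite or infinite nonnegative sequence with $b_{n+1}\ge\sqrt2\,b_n$. Comparison with two geometric series gives
\begin{equation}\label{eq:geom}
\sum_n\psi(t,b_n)=\sum_{b_n\le t}b_n+\sum_{b_n>t}\frac{t^2}{b_n}\le\frac{2t}{1-2^{-1/2}}\le7t .
\end{equation}

Fix $i,j,n$, and write $g=w_{i,n}^*w_{j,n}$, $i'=i+2^n$, $j'=j+2^n$. Since $|g|\le s_{i,n}s_{j,n}$, both $p_{i,n}p_{j,n}$ and $q_{i,n}q_{j,n}$ lie between $|g|$ and $\mu_{i,n}\mu_{j,n}$. By \eqref{eq:diff}, either $|g|\le2|K_{i,j}|$ or $|g|\le2|K_{i',j'}|$. In both cases
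\begin{equation}\label{eq:split}
\frac{|g|^2}{\mu_{i,n}\mu_{j,n}}\le\psi\big(2|K_{i,j}|,\,p_{i,n}p_{j,n}\big)+\psi\big(2|K_{i',j'}|,\,q_{i,n}q_{j,n}\big).
\end{equation}

We sum the first term on the right over $n$, keeping $(i,j)$ fixed. Since $p_{i,n+1}\ge2^{1/4}p_{i,n}$, inequality \eqref{eq:geom} applies and bounds the sum by $14|K_{i,j}|$.

We sum the second term keeping $(i',j')$ fixed, over those $n$ for which $2^n<\min(i',j')$. The quantity
\[
q_{i'-2^n,n}=\max_{0\le m\le n}2^{(n-m)/4}s_{i'-2^m,m}
\]
also grows by a factor at least $2^{1/4}$ when $n$ increases by one. So \eqref{eq:geom} bounds this sum by $14|K_{i',j'}|$. Summing over $(i,j)$ and over $(i',j')$, respectively, proves the claim.
\end{proof}

The three lemmas combine into our main result.

\begin{theorem}\label{th:lower}
For every $x\in\ell^1$,
\[
\Lambda_1(x)\le\sum_{n\ge0}\alpha_n^2\le4500\,\nf{H(x)^*H(x)} .
\]
\end{theorem}
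\begin{proof}
The tails $\tau_r(x)$ are nonincreasing, and $\sum_{2^n\le r<2^{n+1}}1/r\le1$. Hence $\Lambda_1(x)\le\sum_n\tau_{2^n}(x)^2$, and the first inequality follows from \eqref{eq:alpha}.

The sum $A_L=\sum_{n=0}^L\alpha_n^2$ is finite by \eqref{eq:alpha}. Lemmas~\ref{lem:beta}--\ref{lem:scales} give
\[
A_L\le\Big(\sum_{n=0}^L\beta_n^2\Big)^{1/2}\Big(\sum_{n=0}^LS_n\Big)^{1/2}\le(160\,A_L)^{1/2}(28\nf K)^{1/2}.
\]
Thus $A_L\le4480\nf K$, and we let $L\to\infty$.
\end{proof}

Taking $x=a^+$ completes the proof of \eqref{eq:intro}.

\section{Symbols with prescribed moduli}\label{sec:sharp}
We call \emph{profile} a nonnegative, nonincreasing, summable sequence $\rho=(\rho_k)_{k\ge1}$. Products of sequences are taken entrywise. Let $\chi_N$ be the indicator sequence of $\{1,\ldots,N\}$ and let $\delta_N=\rho_N-\rho_{N+1}\ge0$, so that $\rho=\sum_N\delta_N\chi_N$ in $\ell^1$. If $\rho'$ is a second profile, with differences $\delta'_N$, and $\omega$ is a bounded sequence, then
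\begin{equation}\label{eq:layer}
\nf{K(\rho\omega,\rho'\omega)}\le\sum_{M,N\ge1}\delta_M\delta'_N\nf{K_{M,N}^\omega},\qquad K_{M,N}^\omega:=K(\chi_M\omega,\chi_N\omega).
\end{equation}
The matrix $K^\omega_{N,M}$ is the adjoint of $K^\omega_{M,N}$. The $(i,j)$ entry of $K_{M,N}^\omega$ is zero unless $i\le M$ and $j\le N$. In that case it is the sum
\begin{equation}\label{eq:entry}
\sum_{t=0}^{\min(M-i,N-j)}\overline{\omega_{i+t}}\,\omega_{j+t},
\end{equation}
which has at most $\min(M,N)$ terms. The following lemma converts bounds for $K^\omega_{M,N}$ into bounds for general profiles.

\begin{lemma}\label{lem:layer}
For profiles $\rho,\rho'$ with $\Lambda_\theta(\rho),\Lambda_\theta(\rho')<\infty$, where $\theta\ge0$, we have
\[
\sum_{M,N\ge1}\delta_M\delta'_N\,MN\sum_{r=1}^{\min(M,N)}r^{-\theta}\le8\,\Lambda_\theta(\rho)^{1/2}\Lambda_\theta(\rho')^{1/2}.
\]
\end{lemma}
\begin{proof}
The left-hand side equals $\sum_rr^{-\theta}\kappa_r\kappa'_r$, where $\kappa_r=\sum_{N\ge r}N\delta_N$ and $\kappa_r'$ is defined likewise. Let $m=\lceil r/2\rceil$. For $N\ge r$ we have $N-m+1\ge N/2$, whence
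\[
\tau_m(\rho)=\sum_{N\ge m}(N-m+1)\delta_N\ge\kappa_r/2 .
\]
Each $m$ arises from two values of $r$, both at least $m$. Therefore $\sum_rr^{-\theta}\kappa_r^2\le8\Lambda_\theta(\rho)$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Quadratic phases}
Let $\zeta_k=\exp(\pi\ii\sqrt2\,k^2)$. This single sequence shows that Theorem~\ref{th:lower} is sharp, up to a constant factor, for all profiles.

\begin{theorem}\label{th:chirp}
For profiles $\rho,\rho'$ with $\Lambda_1(\rho),\Lambda_1(\rho')<\infty$, we have
\[
\nf{K(\rho\zeta,\rho'\zeta)}\le160\,\Lambda_1(\rho)^{1/2}\Lambda_1(\rho')^{1/2}.
\]
\end{theorem}
\begin{proof}
Let $h_M=\sum_{r=1}^M1/r$. By \eqref{eq:layer} and Lemma~\ref{lem:layer}, it is enough to prove that $\nf{K^\zeta_{M,N}}\le20MNh_M$ for $M\le N$.

Write $\langle u\rangle$ for the distance of $u$ from $\mathbb Z$, and set $d=j-i$. For $\omega=\zeta$, the sum \eqref{eq:entry} is geometric with ratio $\exp(2\pi\ii\sqrt2\,d)$. Its modulus is therefore at most
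\[
m(d):=\min\Big(M,\ \frac1{2\langle\sqrt2\,d\rangle}\Big).
\]
If $e$ is a positive integer and $l$ is the integer nearest to $\sqrt2\,e$, then $|2e^2-l^2|\ge1$ and $\sqrt2\,e+l\le4e$. Hence $\langle\sqrt2\,e\rangle\ge1/(4e)$.

Consequently, when $d$ runs through $M$ consecutive integers, the points $\sqrt2\,d$ are more than $1/(4M)$ apart modulo $1$. For each $l=0,\ldots,2M$, at most two of them satisfy $l\le4M\langle\sqrt2\,d\rangle<l+1$. The sum of $m(d)$ over these $M$ integers is thus at most
\[
2M+2\sum_{l=1}^{2M}\frac{2M}l=2M+4Mh_{2M}\le10Mh_M .
\]
In each row of $K^\zeta_{M,N}$, the $N$ relevant values of $d$ are covered by $\lceil N/M\rceil\le2N/M$ such groups. There are at most $M$ nonzero rows, and the required bound follows.
\end{proof}

\subsection{Random phases}
The phases $\zeta_k$ are far from typical, as the next result shows.

\begin{theorem}\label{th:random}
Let $\rho$ be a profile. Let $\omega_1,\omega_2,\ldots$ be independent, and either all uniform on $\mathbb T$ or all uniform on $\{-1,1\}$. Then
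\[
\tfrac1{28}\,\Lambda_{1/2}(\rho)\le\E\nf{K(\rho\omega)}\le16\,\Lambda_{1/2}(\rho).
\]
If $\Lambda_{1/2}(\rho)=\infty$, then $K(\rho\omega)\notin\F$ almost surely.
\end{theorem}
\begin{proof}
For $i\ne j$, the products $\overline{\omega_{i+t}}\omega_{j+t}$, $t\ge0$, are independent and have the same law as $\omega_1$. Indeed, each of them contains a factor which does not occur in the previous ones.

Let $m=\min(M,N)$. Each off-diagonal entry of $K^\omega_{M,N}$ has mean modulus at most $\sqrt m$, and the diagonal contributes at most $m^2\le MN$. Hence
\[
\E\nf{K^\omega_{M,N}}\le2MN\sqrt m\le2MN\sum_{r=1}^mr^{-1/2}.
\]
The upper bound follows from \eqref{eq:layer} and Lemma~\ref{lem:layer}.

Now let $K=K(\rho\omega)$ and $\sigma_{i,j}=(\E|K_{i,j}|^2)^{1/2}$. For $i\ne j$ we have $\E|K_{i,j}|^4\le3\sigma_{i,j}^4$, so H\"older's inequality gives $\E|K_{i,j}|\ge\sigma_{i,j}/\sqrt3$. The latter bound also holds for the diagonal entries, which are not random. Moreover, for all $i,j$,
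\[
\sigma_{i,j}^2\ge\sum_{t\ge0}\rho_{i+t}^2\rho_{j+t}^2\ge\min(i,j)\,\rho_{2i-1}^2\rho_{2j-1}^2 .
\]
Using $\sqrt m\ge\frac12\sum_{r\le m}r^{-1/2}$ and the monotonicity of $\rho$ and of its tails, we obtain
\[
\sum_{i,j}\sigma_{i,j}\ge\frac12\sum_rr^{-1/2}\Big(\sum_{i\ge r}\rho_{2i-1}\Big)^2\ge\frac18\sum_rr^{-1/2}\tau_{2r-1}(\rho)^2\ge\frac1{16}\Lambda_{1/2}(\rho).
\]
Since $16\sqrt3<28$, this proves the lower bound.

Finally, let $X_n=\sum_{i,j\le n}|K_{i,j}|$. Minkowski's inequality gives $(\E X_n^2)^{1/2}\le\sqrt3\,\E X_n$. By the Paley--Zygmund inequality \cite[Chapter 1]{Kahane}, the event $X_n\ge\frac12\E X_n$ has probability at least $1/12$. If $\Lambda_{1/2}(\rho)=\infty$, then $\E X_n\to\infty$, so $K\notin\F$ with probability at least $1/12$. By the upper bound in \eqref{eq:easy}, this event is not affected by changing finitely many $\omega_k$. Kolmogorov's zero-one law shows that its probability is $1$.
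\end{proof}

The estimates already have content for banded matrices.

\begin{corollary}
Let $n\ge2$. Consider the Hermitian matrices $T(a)$ with $|a_k|=1$ for $1\le k\le n$ and $a_k=0$ for $k>n$. Up to absolute constant factors, the maximum of $\nf{T(a)^2-T(a^2)}$ is $n^3$, its mean over independent uniform phases is $n^{5/2}$, and its minimum is $n^2\log n$.
\end{corollary}
\begin{proof}
We have $\Lambda_\theta(\chi_n)=\sum_{r=1}^nr^{-\theta}(n-r+1)^2$. Apply Lemma~\ref{lem:basic} and Theorems~\ref{th:lower}, \ref{th:chirp} and~\ref{th:random}.
\end{proof}

\subsection{Real coefficients}
The matrices of Theorem~\ref{th:chirp} are complex. On the logarithmic scale, real symmetric matrices reach the same threshold, provided that the moduli are prescribed only on pairs of neighbouring coefficients.

We use the Kusmin--Landau inequality \cite[Theorem 2.1]{GK}. It states that, if $\psi$ is a real $C^1$ function on an interval $I$ and $\psi'$ is monotone and stays at distance at least $\epsilon>0$ from $2\pi\mathbb Z$, then $|\sum_{t\in I\cap\mathbb Z}e^{\ii\psi(t)}|\le C/\epsilon$ for an absolute constant $C$.

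\begin{theorem}\label{th:real}
Let $\gamma>1$ and $\rho_k=1/(k\log^\gamma(k+1))$. A real sequence $x$ such that
\[
K(x)\in\F,\qquad |x_k|\le\rho_k,\qquad |x_k|+|x_{k+1}|\ge\rho_{k+1}/\sqrt2\quad(k\ge1)
\]
exists if and only if $\gamma>3/2$.
\end{theorem}
\begin{proof}
Write $\lambda_k=\log(k+1)$. Implied constants may depend on $\gamma$. The last condition forces $\tau_r(x)$ to be at least a positive constant times $\lambda_r^{1-\gamma}$. For $\gamma\le3/2$ this gives $\Lambda_1(x)=\infty$, so $K(x)\notin\F$ by Theorem~\ref{th:lower}.

For $\gamma>3/2$, let $\eta=\gamma-3/2$ and define, for $u\ge1$,
\[
f(u)=\frac\pi2+\frac\pi4\log^{-\eta}(u+2),\qquad \phi(u)=\int_1^uf(v)\,dv .
\]
The function $f$ is decreasing and convex, with values in $(\pi/2,3\pi/4)$. Set $\omega_k=\cos\phi(k)$ and $x=\rho\omega$. Since
\[
|\omega_k|+|\omega_{k+1}|\ge\sin(\phi(k+1)-\phi(k))\ge1/\sqrt2,
\]
the two conditions on the moduli hold.

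Let $M\le N$, $i\le M$, $j\le N$ and $d=|i-j|\ge1$. The sum \eqref{eq:entry} is half the real part of $\sum_te^{\ii\psi_+(t)}+\sum_te^{\ii\psi_-(t)}$, where $\psi_\pm(t)=\phi(i+t)\pm\phi(j+t)$. The derivative $\psi_+'$ is monotone with values in $[\pi,3\pi/2]$, so the first sum is $O(1)$.

The derivative $\psi_-'$ has constant sign, and $|\psi_-'(t)|=f(u)-f(u+d)<\pi/4$ with $u=\min(i,j)+t\le M$. By convexity this quantity is nonincreasing in $u$. Hence it is at least
\[
f(M)-f(M+d)\ge\min(d,M)\,|f'(2M)|\ge c\,\frac{\min(d,M)}{M\lambda_M^{1+\eta}}
\]
for a constant $c>0$. The entry \eqref{eq:entry} is therefore $O(M\lambda_M^{1+\eta}/\min(d,M))$. The diagonal entries are at most $M$. Summing over $i\le M$ and $j\le N$ gives
\[
\nf{K^\omega_{M,N}}=O\big(M\lambda_M^{1+\eta}(M\lambda_M+N)\big).
\]
We have $\delta_M=O(M^{-2}\lambda_M^{-\gamma})$, and so $\sum_{N\ge M}\delta_N(M\lambda_M+N)=O(\lambda_M^{1-\gamma})$. Thus \eqref{eq:layer} bounds $\nf{K(x)}$ by a constant times $\sum_MM^{-1}\lambda_M^{2+\eta-2\gamma}$. This series converges because $2\gamma-2-\eta=\gamma-1/2>1$.
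\end{proof}

\section{Algebras of quasi-Toeplitz matrices}\label{sec:alg}
We now translate the estimates into statements about extensions of $\CQT$. The following definition lists the properties that we ask of an extension.

\begin{definition}
A linear space $\mathcal A$ with $\CQT\subset\mathcal A\subset\QT$ is an \emph{admissible algebra} if it has the following properties:
\begin{itemize}
\item[\rm(i)] it is closed under products and conjugate transposition;
\item[\rm(ii)] it is complete for a sub-multiplicative norm which dominates the norm of $\QT$;
\item[\rm(iii)] it contains the inverse of each of its elements which is invertible on $\ell^2$.
\end{itemize}
\end{definition}

An auxiliary construction places our examples in admissible algebras. It uses a norm which obeys a Leibniz rule, a standard device for proving inverse-closedness; see for instance \cite{GrK}.

\begin{lemma}\label{lem:alg}
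Let $P\subset\ell^1$ contain a nonzero sequence, and assume that $\nf{K(x,y)}\le1$ for all $x,y\in P$. Then there is an admissible algebra which contains every $T(a)$ such that $a^+$ and $(a^*)^+$ are scalar multiples of elements of $P$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of $y\in\ell^1$ such that $\nf{K(y,x)}\le1$ for all $x\in P$. For $x\in\ell^1$ define
\[
\nu(x)=\sup_{y\in Y}\nf{K(y,x)}\in[0,\infty].
\]
Then $P\subset Y$, and $\nu\le1$ on $P$. Because $P\subset Y$, the inequality $\nu(x)\le1$ implies $x\in Y$. By homogeneity,
\begin{equation}\label{eq:nu}
\nf{K(x,x')}\le\nu(x)\nu(x')\qquad\text{if }\nu(x),\nu(x')<\infty .
\end{equation}
By \eqref{eq:easy}, the set $Y$ is bounded in $\ell^1$, and hence $\nu(x)<\infty$ whenever $\sum_kk|x_k|<\infty$. Set $[a]=\nu(a^+)+\nu((a^*)^+)$ and
\[
\mathcal A=\{T(a)+E\in\QT:\ [a]<\infty\},\qquad\|T(a)+E\|_{\mathcal A}=\nw a+[a]+\nf E .
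\]
This space contains $\CQT$ and the required Toeplitz matrices, and it is closed under conjugate transposition. It is complete because, by Fatou's lemma, $[\,\cdot\,]$ is lower semicontinuous on $\W$.

\emph{Products.} Let $Z$ be the lower shift matrix. Every Hankel matrix $H$ satisfies $Z^TH=HZ$. So, for Hankel matrices $H_1,H_2$ and $k\ge0$,
\[
H_1Z^kH_2=(Z^T)^kH_1H_2,\qquad H_1(Z^T)^kH_2=H_1H_2Z^k .
\]
Both are submatrices of $H_1H_2$. Expanding $T(a)^T$ in powers of $Z$ and $Z^T$, we get $\nf{H_1T(a)^TH_2}\le\nw a\nf{H_1H_2}$. Now multiply \eqref{eq:hank} on the left by $H(y)^*$, take norms, and take the supremum over $y\in Y$. Doing the same for $a^*$ and $b^*$, we obtain
\begin{equation}\label{eq:leib}
[ab]\le[a]\nw b+\nw a[b].
\end{equation}
For $A=T(a)+E$ and $B=T(b)+F$ in $\mathcal A$, equations \eqref{eq:ideal}, \eqref{eq:prod}, \eqref{eq:nu} and \eqref{eq:leib} give $AB\in\mathcal A$ and
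\[
\begin{split}
\|AB\|_{\mathcal A}&\le(\nw a+[a])(\nw b+[b])+\nw a\nf F+\nf E\nw b+\nf E\nf F\\
&\le\|A\|_{\mathcal A}\|B\|_{\mathcal A}.
\end{split}
\]

\emph{Inverses.} Let $A=T(a)+E\in\mathcal A$ be invertible on $\ell^2$. Since $E$ is compact, $T(a)$ is a Fredholm operator, and so $a$ has no zeros on $\mathbb T$ \cite[Chapter 2]{BS}. The symbol $b=1-aa^*/\|a\|_\infty^2$ satisfies $[b]<\infty$ and $\|b\|_\infty<1$.

The spectral radius of $b$ in $\W$ is $\|b\|_\infty$, so $\nw{b^m}<1$ for some $m$. From \eqref{eq:leib} we get $[b^{mn}]\le n\nw{b^m}^{n-1}[b^m]$. Hence the series in $1/a=\|a\|_\infty^{-2}a^*\sum_{n\ge0}b^n$ converges in the norm $\nw\cdot+[\,\cdot\,]$, and $B=T(1/a)\in\mathcal A$.

The matrices $E_1=I-AB$ and $E_2=I-BA$ belong to $\F$, and
\[
A^{-1}=B+BE_1+E_2A^{-1}E_1 .
\]
The entries of $A^{-1}$ are bounded by $\|A^{-1}\|_2$, so the last term has $\F$-norm at most $\|A^{-1}\|_2\nf{E_1}\nf{E_2}$. Thus $A^{-1}\in\mathcal A$.
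\end{proof}

We can now describe the limit for self-adjoint extensions of $\CQT$.

\begin{theorem}\label{th:limit}
{\rm(a)} Let $A=T(a)+E\in\QT$. If $A^*A$ and $AA^*$ belong to $\QT$, then $\Lambda_1(a^+)$ and $\Lambda_1(a^-)$ are finite. In particular, this holds for every element of every subalgebra of $\QT$ closed under conjugate transposition.

{\rm(b)} There is an admissible algebra which contains, for every profile $\rho$ with $\Lambda_1(\rho)<\infty$, the Hermitian Toeplitz matrices with $a^+=\rho\zeta$.
\end{theorem}
\begin{proof}
Under the assumptions of (a), Lemma~\ref{lem:basic} shows that $K(a^+)$ and $K((a^*)^+)$ belong to $\F$. The sequences $(a^*)^+$ and $a^-$ have the same moduli, so Theorem~\ref{th:lower} gives the claim.

For (b), let $P$ be the set of the sequences $\rho\zeta$ where $\rho$ is a profile with $\Lambda_1(\rho)\le1/160$. By Theorem~\ref{th:chirp}, Lemma~\ref{lem:alg} applies to $P$.
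\end{proof}

The next statement collects the three regimes and justifies Table~\ref{tab}.

\begin{corollary}\label{cor:three}
Let $\rho$ be a profile. For a unimodular sequence $\omega$, let $T_\omega$ be the Hermitian Toeplitz matrix with $a_0=0$ and $a^+=\rho\omega$. Then $T_\omega^2\in\QT$
\begin{itemize}
\item[\rm(i)] for every $\omega$ if and only if $\Lambda_0(\rho)<\infty$;
\item[\rm(ii)] almost surely, for $\omega$ as in Theorem~\ref{th:random}, if and only if $\Lambda_{1/2}(\rho)<\infty$;
\item[\rm(iii)] for at least one $\omega$ if and only if $\Lambda_1(\rho)<\infty$.
\end{itemize}
Whenever $T_\omega^2\in\QT$, the matrix $T_\omega$ lies in an admissible algebra.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:basic}, $T_\omega^2\in\QT$ if and only if $K(\rho\omega)\in\F$. Part (i) follows from \eqref{eq:easy}, and part (ii) from Theorem~\ref{th:random}. Part (iii) follows from Theorems~\ref{th:lower} and~\ref{th:chirp}. For the last claim, with $\rho\ne0$, apply Lemma~\ref{lem:alg} to the set formed by one small nonzero multiple of $\rho\omega$.
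\end{proof}

For the same reason, the real symmetric Toeplitz matrix defined by the sequence of Theorem~\ref{th:real} lies in an admissible algebra.

\begin{remark}\rm
The Hermitian assumption in \eqref{eq:intro} cannot be dropped. Let $\rho$ be any profile, and set $a_k=\rho_k$ and $a_{-k}=(-1)^k\rho_k$ for $k\ge1$. The $(i,j)$ entry of $T(a^2)-T(a)^2$ is then an alternating series, bounded in modulus by $\rho_i\rho_j$. So $T(a)^2\in\QT$ even if $\Lambda_1(\rho)=\infty$.
\end{remark}

\subsection{Matrix inversion}
In \cite{BMM} a Toeplitz matrix is inverted through the Wiener--Hopf factorization of its symbol. For a positive symbol, the resulting correction has the form $-K(x)$, so it meets the same obstruction.

\begin{corollary}
Let $a\in\W$ be strictly positive on $\mathbb T$. If $T(a)^{-1}\in\QT$, then $\Lambda_1(a^+)<\infty$.
\end{corollary}
\begin{proof}
We may assume that $a$ is not constant. By the Wiener--L\'evy theorem, $c=\log a$ belongs to $\W$. Let $v=\exp(-c_0/2-\sum_{k\ge1}c_kz^k)$. Then $v$ and $1/v$ belong to $\W$ and contain no negative powers of $z$, and $1/a=v^*v$. From \eqref{eq:prod} we get $T(a)=T(1/v)T(1/v)^*$ and $T(1/v)^{-1}=T(v)$. Hence $T(a)^{-1}=T(v)^*T(v)$.

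If this matrix is in $\QT$, then $K(v^+)\in\F$ by Lemma~\ref{lem:basic}. Since $v^+\ne0$ and $(v^*)^+=0$, Lemma~\ref{lem:alg} provides an admissible algebra containing $T(v)$. This algebra contains $T(v)^*T(v)$ and its inverse $T(a)$. The claim follows from Theorem~\ref{th:limit}(a).
\end{proof}

For example, take a Hermitian $T(a)$ with $|a_k|=1/(k\log^{3/2}(k+1))$ for $k\ge1$ and $a_0>2\sum_{k\ge1}|a_k|$. It is a positive definite, strictly diagonally dominant QT matrix. Whatever the phases of its entries, neither its square nor its inverse is a QT matrix.

\section{Conclusion}\label{sec:conc}
We have bounded from below the entrywise norm of the correction in the square of any Hermitian Toeplitz matrix with symbol in $\W$, in terms of the moduli of its entries alone. For nonincreasing moduli the bound is sharp up to a constant factor. In that case it identifies the decay rates which occur in subalgebras of $\QT$ closed under conjugate transposition. They go well beyond those allowed in $\CQT$, but they do not exhaust the Wiener class.

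Two questions are left open. For moduli which are not monotone, Theorem~\ref{th:lower} gives a necessary condition, but we have no characterization. Also, Theorem~\ref{th:real} does not prescribe each modulus exactly, and we do not know whether signs $\omega_k=\pm1$ can achieve the order $n^2\log n$ in the banded case.

\end{document}
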